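# FINITE-TIME MINIMAX BOUNDS FOR DISTRIBUTIONALLY ROBUST POLICY EVALUATION WITHOUT BELLMAN CLOSURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributionally robust reinforcement learning (DRRL) judges a policy by its worst-case reward over transition models near a nominal one. We study policy evaluation under total-variation uncertainty of radius $\delta$, from one nominal trajectory, with linear features for the value function and the dual variable. The existing finite-time bound needs the features to approximate the Bellman backup and the dual optimizer of *every* candidate value function. We show that, when the value features contain the constants, it is enough to approximate the true robust value function and its dual optimizer. With $n$ features and feature covariance at least $\mu I$, our estimator reaches accuracy $\epsilon$, up to these two approximation errors, after
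$$\tilde O\!\left(\frac{n}{\mu(1-\gamma)^2(1-\gamma+\delta)\epsilon^2}+\frac{t_{\rm mix}}{\mu}\right)$$
transitions. For $1-\gamma\le\delta\le1/8$, a lower bound matches the statistical term up to logarithms and both approximation terms up to constants. The estimator takes time exponential in $n$. We also give a polynomial-time method with weaker guarantees, which covers Wasserstein uncertainty as well.

## 1 INTRODUCTION

A policy is often trained in one environment and used in a slightly different one. DRRL accounts for this by evaluating the policy against the worst transition model in an uncertainty set, although the data come from the nominal model alone. We consider model-free evaluation from a single trajectory, with linear function approximation. Two horizons appear throughout:
$$H=\frac1{1-\gamma},\qquad h=\frac1{1-\gamma(1-\delta)}\le\min\{H,1/\delta\}.$$

Tabular problems with total-variation (TV) uncertainty are well understood. Shi et al. (2023) show that $\tilde\Theta(|\mathcal S||\mathcal A|H^2h/\epsilon^2)$ generative samples are necessary and sufficient for control. Jiao & Li (2026) give a model-free single-trajectory method with leading term $\tilde O(H^3h/(d_{\min}\epsilon^2))$, where $d_{\min}$ is the smallest stationary probability. Both bounds grow with the number of states.

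With function approximation, one line of work makes the projected Bellman operator contract by restricting the discount factor or the uncertainty set (Tamar et al., 2014; Zhou et al., 2023). A second line assumes that the function classes are nearly closed under robust backups (Panaganti et al., 2022; Bennett et al., 2024). Cheng et al. (2026) avoid closure by learning a smooth transition density, at nonparametric rates.

The closest work, which belongs to the second line, is Mandal et al. (2025). They analyze robust TD learning with linear value and dual features, for TV and Wasserstein sets and every discount factor. Their Theorem 1 bounds the error by a statistical term plus a term of order $H\epsilon_{\rm approx}+H\epsilon^{\rm dual}_{\rm approx}/\mu$. Both approximation errors are suprema over all candidate value functions. Their explicit constants call for at least order $H^4\mu^{-3}\epsilon^{-2}$ transitions in each outer iteration. A later version of their preprint treats $\chi^2$ uncertainty and keeps closure errors of the same kind.

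Non-robust on-policy evaluation needs no closure: it suffices that the true value function is nearly representable (Tsitsiklis & Van Roy, 1997). We prove the robust counterpart for TV uncertainty and determine its cost.

**Contributions.**

1. **A guarantee without closure.** Theorem 1 replaces both suprema by errors at the true robust value function. It reduces the multiplier of the dual error from $H/\mu$ to $H/\sqrt\mu$, and its leading sample complexity is $\tilde O(nH^2h/(\mu\epsilon^2))$. The one added assumption is that constants are representable, and we show that it cannot be dropped.
2. **A matching lower bound.** Theorem 2 shows that all three error terms are unavoidable. This includes the factor $n$, which has no counterpart in the tabular rates.
3. **A stopping game in place of Bellman iteration.** We express the robust value through a game that can be played along the observed trajectory. Only one good strategy per player has to be representable.
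4. **Polynomial-time robust TD.** Theorem 3 improves $\mu^{-3}$ to $\mu^{-2}$ for both uncertainty sets. For TV it also removes value closure and replaces $H$ by $h$ in front of the dual closure error.

## 2 MODEL AND PRELIMINARIES

**Model.** The state and action spaces are finite, and $\mathcal X=\mathcal S\times\mathcal A$. The reward $R:\mathcal X\to[-1,1]$, the discount factor $\gamma\in(0,1)$ and the policy $\pi$ are known. The nominal next-state distributions $P_x$ are unknown. We observe $X_0,\dots,X_N$, where $X_t=(S_t,A_t)$, $S_{t+1}\sim P_{X_t}$, $A_{t+1}\sim\pi(\cdot|S_{t+1})$, and $X_0$ is arbitrary.

**Robust value functions.** Fix $\delta\in(0,1)$. For $f:\mathcal X\to\mathbb R$, put $V^f(s)=\sum_a\pi(a|s)f(s,a)$. Define
$$\sigma_x(V)=\min\{q^\top V:\ q\in\Delta_{\mathcal S},\ \tfrac12\|q-P_x\|_1\le\delta\},\qquad (\mathcal Tf)(x)=R(x)+\gamma\sigma_x(V^f).$$
The operator $\mathcal T$ is a $\gamma$-contraction in $\ell_\infty$ (Iyengar, 2005). Its fixed point is the robust value $Q^{\rm rob}$, and $V^{\rm rob}=V^{Q^{\rm rob}}$.

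We write $\beta=\gamma(1-\delta)$, so that $h=1/(1-\beta)$. The map $\mathrm{Clip}_b$ truncates to $[-b,b]$, and $w_\pm=\max\{\pm w,0\}$. The letters $c,C$ denote positive universal constants.

### 2.1 ROBUST POLICY EVALUATION: CHALLENGES

**Function approximation.** We are given value features $\phi(x)\in\mathbb R^{n_\theta}$ and dual features $\psi(x)\in\mathbb R^{n_\lambda}$, all of norm at most one, with matrices $\Phi$ and $\Psi$. Let $n=n_\theta+n_\lambda$, $\mathcal W=\{\Phi\theta\}$ and $\mathcal M_\nu=\{\nu:\|\nu\|_2\le B_\nu\}$.

Let $d^\pi$ be the stationary law of $X_t$, let $\|\cdot\|_D$ be the $L^2(d^\pi)$ norm, and let $\Pi$ be the corresponding projection onto $\mathcal W$. We assume $\Sigma:=\mathbb E_{d^\pi}[\phi\phi^\top]\succeq\mu I$ with $\mu>0$. Hence $n_\theta\le1/\mu$, and
$$\|f\|_\infty\le\|f\|_D/\sqrt\mu\qquad(f\in\mathcal W).\tag{1}$$

**Key challenge.** A robust backup is nonlinear in $P_x$, and a trajectory in a large state space may never visit $x$ twice. The dual variable makes the backup estimable from one successor, but its optimal value depends on the function being backed up. An iterative method therefore needs a good dual function for every iterate. Our estimator does not back up candidate value functions. It uses them to decide when to stop a recorded trajectory.

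## 3 ROBUST POLICY EVALUATION WITH LINEAR FUNCTION APPROXIMATION

### 3.1 UNCERTAINTY SET

Define the dual objective, its maximum, and the duality gap by
$$F_x(\lambda;V)=\mathbb E_{S'\sim P_x}\min\{V(S'),\lambda\}-\delta\lambda,\qquad\tau_x(V)=\max_{\lambda\in\mathbb R}F_x(\lambda;V),$$
$$\mathrm{gap}_x(\lambda;V)=\tau_x(V)-F_x(\lambda;V).$$
Also define
$$(\mathcal T_0f)(x)=R(x)+\gamma\tau_x(V^f),\qquad\mathrm{Lift}(f)=f+\gamma\delta H\min_sV^f(s).$$

**Lemma 1.**

(i) *We have $\tau_x(V)=\min\{q^\top V:0\le q\le P_x,\ \mathbf 1^\top q=1-\delta\}$ and $\sigma_x(V)=\tau_x(V)+\delta\min V$. Any $\lambda$ with $P_x(V>\lambda)\le\delta\le P_x(V\ge\lambda)$ has zero gap.*

(ii) *The operator $\mathcal T_0$ has a unique fixed point $U$, and $\|U\|_\infty\le h$. Moreover $Q^{\rm rob}=\mathrm{Lift}(U)$, and for every $f$,*
$$\|\mathrm{Lift}(f)-Q^{\rm rob}\|_\infty\le(H/h)\|f-U\|_\infty.\tag{2}$$

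Part (i) is standard TV duality (Iyengar, 2005; Mandal et al., 2025). It says that $\tau_x$ discards the top $\delta$ of the probability mass. Panaganti et al. (2022) and Lu et al. (2024) eliminate the term $\min V$ by assuming that it vanishes. Part (ii) shows that the term only shifts the fixed point, so it can be restored at the end.

### 3.2 ALGORITHM AND MAIN RESULTS

#### 3.2.1 ROBUST POLICY EVALUATION ALGORITHM

Set $L=\lceil h\log N\rceil$ and $M=\lfloor N/L\rfloor$. For $i=1,\dots,M$, block $i$ is $(X_{(i-1)L},\dots,X_{iL})$, and $Z_i$ is its first element. Write $\langle f,f'\rangle_M=\frac1M\sum_if(Z_i)f'(Z_i)$, with norm $\|\cdot\|_M$.

Take a block $(x_0,\dots,x_L)$ with states $s_0,\dots,s_L$, and two functions $\lambda,g:\mathcal X\to\mathbb R$. Put $c_t=2h\beta^{L-t}$. Starting from $G^{(L)}=h$, compute backward
$$\begin{aligned}I_t&=\mathbf 1\{V^g(s_{t+1})+c_{t+1}>\lambda(x_t)\},\\ G^{(t)}&=R(x_t)-\gamma\delta\lambda(x_t)+\gamma\big[I_t\lambda(x_t)+(1-I_t)G^{(t+1)}\big].\end{aligned}\tag{3}$$
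Let $G_i(\lambda,g)$ be the value of $G^{(0)}$ on block $i$. In this game a maximizer posts a price $\lambda(x_t)$ and pays a fee proportional to it. A minimizer sees the next state and may end the game at that price.

---

**Algorithm 1** Robust evaluation by a stopping game

1. Let $\mathcal F$ be a maximal $1/M$-separated subset, in $\ell_\infty$, of $\{f\in\mathcal W:\|f\|_\infty\le4h\}$. Let $\Lambda$ be such a subset of
$$\{\mathrm{Clip}_h(\Psi\nu-b)-b':\ \nu\in\mathcal M_\nu,\ |b|\le H,\ 0\le b'\le2h\}.$$
2. For $w\ge0$, define
$$\hat J(w)=\max_{\lambda\in\Lambda}\min_{g\in\mathcal F}\frac1M\sum_{i=1}^Mw(Z_i)G_i(\lambda,g).$$
For signed $w$, define $\hat J(w)=\hat J(w_+)-\hat J(w_-)$.
3. Put $\hat D(f,f')=\|f\|_M^2-\|f'\|_M^2-2\hat J(f-f')$ and choose
$$\hat f\in\arg\min_{f\in\mathcal F}\max_{f'\in\mathcal F}\hat D(f,f').$$
4. **Output** $\hat Q=\mathrm{Lift}(\hat f)$.

---

The algorithm does not need to know $\mu$, the mixing time or the approximation errors.

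#### 3.2.2 MAIN RESULT

Our approximation errors concern one value function only:
$$\epsilon_Q=\min_{f\in\mathcal W}\|f-Q^{\rm rob}\|_\infty,\qquad\epsilon_\lambda=\min_{\nu\in\mathcal M_\nu}\max_x\mathrm{gap}_x(\psi(x)^\top\nu;V^{\rm rob}).$$
Those of Mandal et al. (2025) are suprema over all $f\in\mathrm{Clip}_H(\mathcal W)$:
$$\epsilon_{\rm approx}=\sup_f\|\mathrm{Clip}_H(\Pi\mathcal Tf)-\mathcal Tf\|_\infty,\qquad\epsilon^{\rm dual}_{\rm approx}=\sup_f\min_{\nu\in\mathcal M_\nu}\max_x\mathrm{gap}_x(\psi(x)^\top\nu;V^f).$$

**Assumption 1.** *The chain $X_t$ is irreducible and aperiodic.*

Let $t_{\rm mix}$ be the least $t\ge1$ at which the law of $X_t$ is within TV distance $1/4$ of $d^\pi$ from every start.

**Assumption 2.** *The constant functions belong to $\mathcal W$.*

**Theorem 1** (Finite-time bound without closure)**.** *Let Assumptions 1 and 2 hold. Fix $p\in(0,1)$ and put $\iota=\log(9(H+B_\nu)N/p)$. If $N\ge C(h+t_{\rm mix})\iota^2/\mu$, then with probability at least $1-p$, Algorithm 1 satisfies*
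$$\|\hat Q-Q^{\rm rob}\|_\infty\le\frac{CH}{\sqrt\mu}\left(\iota^2\sqrt{\frac{nh}{N}}+\frac{\epsilon_Q}{h}+\epsilon_\lambda\right).$$

**Remark 1.** We always have $\epsilon_\lambda\le\epsilon^{\rm dual}_{\rm approx}+2\epsilon_Q$. We also have $\epsilon_Q\le H\epsilon_{\rm approx}$ whenever $\|Q^{\rm rob}\|_\infty+H\epsilon_{\rm approx}<H$ (Appendix B.2). Thus exact closure implies $\epsilon_Q=\epsilon_\lambda=0$ whenever $\|Q^{\rm rob}\|_\infty<H$.

The converse fails. For instance, $R\equiv0$ gives $\epsilon_Q=\epsilon_\lambda=0$ for any features. Yet $\epsilon_{\rm approx}$ is of order $H$ as soon as two pairs with equal features have backups that differ by order $H$ for some candidate. When $\epsilon_{\rm approx}>0$, neither paper's value approximation term dominates the other in general.

**Theorem 2** (Lower bound)**.** *There are universal constants $c,C,n_0$ with the following property. Let $1-\gamma\le\delta\le1/8$, $n\ge n_0$, $0<\mu\le1/(40n)$, $N\ge1$ and $\epsilon_1,\epsilon_2\ge0$. For every estimator there is an instance satisfying Assumptions 1 and 2, with $n$ features, $\Sigma\succeq\mu I$, $B_\nu=2H$, $t_{\rm mix}\le Ch$, $\epsilon_Q\le\epsilon_1$ and $\epsilon_\lambda\le\epsilon_2$, on which, with probability at least $1/4$,*
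$$\|\hat Q-Q^{\rm rob}\|_\infty\ge c\min\left\{\frac H{\log n},\ \frac H{\sqrt\mu}\left(\sqrt{\frac{nh}{N\log n}}+\frac{\epsilon_1}h+\epsilon_2\right)\right\}.$$

Solving the two bounds for $N$ gives the sample complexity.

**Corollary 1** (Sample complexity)**.** *For $\epsilon\le H$, Algorithm 1 is $\epsilon$-accurate up to the approximation terms after*
$$\tilde O\!\left(\frac{nH^2h}{\mu\epsilon^2}+\frac{t_{\rm mix}}\mu\right)$$
*transitions. In the regime of Theorem 2, and for $\epsilon<cH/\log n$, this is minimax optimal up to logarithms, even when $\epsilon_Q=\epsilon_\lambda=0$.*

#### 3.2.3 A POLYNOMIAL-TIME METHOD

Algorithm 2 (Appendix E) is a target-network method with $T$ outer iterations of $K$ samples each. It reads $\tilde O(t_{\rm mix}TK)$ transitions. Its *standard mode* iterates $\mathcal T$. Its *trimmed mode* iterates $\mathcal T_0$ and lifts the result.

**Theorem 3.** *Let Assumption 1 hold and let $K\ge8\mu^{-1}\log(TKn_\theta)$.*

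(a) *For TV uncertainty, and for Wasserstein uncertainty as specified in Appendix E, the standard mode satisfies*
$$\mathbb E\|\hat Q-Q^{\rm rob}\|_\infty\le H\gamma^T+H\epsilon_{\rm approx}+\frac{CH}\mu\left(\epsilon^{\rm dual}_{\rm approx}+\frac{H+B_\nu}{\sqrt K}\right).$$

(b) *For TV uncertainty under Assumption 2, the trimmed mode satisfies*
$$\mathbb E\|\hat Q-Q^{\rm rob}\|_\infty\le\frac H{\sqrt\mu}\big(e^{-T/(2h)}+4\epsilon_Q\big)+\frac{Ch}\mu\left(\epsilon^{\rm dual}_{\rm approx}+\frac{H+B_\nu}{\sqrt K}\right).$$

## 4 KEY IDEAS AND PROOF OUTLINE

Let $J(x;\lambda,g)$ be the expected return (3) on a block that starts at $x$. The following lemma takes the place of closure.

**Lemma 2.**

(i) *If $U\le g\le U+a$ for a constant $a$, then $J(\cdot;\lambda,g)\le U+a+2h\beta^L$ for every $\lambda$.*

(ii) *If $b\ge0$ and $\max_x\mathrm{gap}_x(\lambda(x);V^U-b)\le b/h$, then $J(\cdot;\lambda,g)\ge U-b$ for every $g$.*

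**One strategy per player.** Each inequality holds against all opposing strategies and at every starting pair. The max-min value therefore stays close to $\langle w,U\rangle_M$ for every weight $w\ge0$, provided each class contains one good strategy. No other member of either class needs a representable value function.

**The horizon.** The offsets $c_t$ let us truncate the game after about $h$ steps, even against prices at which the minimizer rarely stops. We obtain about $N/h$ returns of size about $h$. This gives error about $h\sqrt{nh/N}$ for $U$ in the empirical norm.

**Handling the noise.** The centered returns are martingale differences. Mixing is needed only to lower-bound the empirical covariance, so $t_{\rm mix}$ enters only through the burn-in.

**From averages to a function.** The statistic $\hat D(f,f')$ estimates $\|f-U\|_M^2-\|f'-U\|_M^2$. Step 3 is thus least squares carried out by pairwise comparisons, a device taken from robust regression (Lugosi & Mendelson, 2020; Lecué & Lerasle, 2020). Xie & Jiang (2021) use a different tournament to avoid closure in non-robust RL.

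**The lower bound.** Discarding the top of a distribution makes one value depend on $\frac1m\sum_j(u_j)_-$, for $m\approx n$ unknown transition parameters $u_j$. This nonsmooth functional is hard to estimate (Lepski et al., 1999; Cai & Low, 2011). The features amplify the uncertainty by $\mu^{-1/2}$ at a rarely visited state, in the spirit of off-policy lower bounds (Wang et al., 2021). That state has the smallest value, so the adversary amplifies it by a further factor of order $H/h$.

## 5 DISCUSSION

For on-policy evaluation under TV uncertainty, neither value closure nor dual closure is statistically necessary. Several questions remain open.

1. Algorithm 1 enumerates nets of size exponential in $n$. We do not know whether dual closure can be removed in polynomial time.
2. Theorem 2 does not cover $\delta<1-\gamma$ or $\delta>1/8$. Its instances have $n_\lambda=2$, so it also leaves open the right dependence on $n_\lambda$ when $n_\lambda\gg n_\theta$. Theorem 3, like Mandal et al. (2025), pays polynomially for $B_\nu$ instead of $n_\lambda$.
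3. The stopping game uses the TV structure and on-policy data. Theorem 1 makes no claim about Wasserstein sets or control.

# A CONTENTS

1. Section B proves Lemma 1 and Remark 1, and shows that Assumption 2 is needed.
2. Section C proves Lemma 2 and Theorem 1.
3. Section D proves Theorem 2.
4. Section E gives Algorithm 2 and proves Theorem 3.

We use two standard facts.

**Mixing.** After $jt_{\rm mix}$ or more steps, the chain is within TV distance $2^{-j}$ of $d^\pi$ (Levin & Peres, 2017, §4.5). Consider $K$ observations separated from each other, and from time zero, by at least $jt_{\rm mix}$ steps. By successive coupling, their joint law is within $K2^{-j}$ of that of an i.i.d. sample from $d^\pi$.

**Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Since $\|\Sigma^{-1/2}\phi\|_2^2\le1/\mu$, an i.i.d. sample of size $K$ from $d^\pi$ satisfies $\frac1K\sum\phi\phi^\top\succeq\Sigma/2$, except with probability at most $n_\theta e^{-\mu K/8}$.

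# B PROPERTIES OF THE TV UNCERTAINTY SET

The function $F_x(\lambda;V)$ is nondecreasing in $V$. It is 1-Lipschitz in $\lambda$, and also in $V$ for the $\ell_\infty$ norm. For constants $b\in\mathbb R$ and $a>0$,
$$F_x(\lambda+b;V+b)=F_x(\lambda;V)+(1-\delta)b,\qquad F_x(a\lambda;aV)=aF_x(\lambda;V).\tag{4}$$
Hence the gap is invariant under common shifts, positively homogeneous, 1-Lipschitz in $\lambda$ and 2-Lipschitz in $V$.

In $\lambda$, the function $F_x$ increases below $\min V$ and decreases above $\max V$. Clipping $\lambda$ to an interval that contains the range of $V$ therefore cannot increase the gap.

## B.1 PROOF OF LEMMA 1

(i) Let $0\le q\le P_x$ have mass $1-\delta$. For every $\lambda$,
$$q^\top V=(1-\delta)\lambda+q^\top(V-\lambda)\ge(1-\delta)\lambda+\mathbb E_{P_x}\min\{V-\lambda,0\}=F_x(\lambda;V).$$
Equality holds when $\lambda$ satisfies the stated quantile condition and $q$ is $P_x$ with its top $\delta$ of mass removed.

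If $q'$ lies in the TV ball, then $\min\{q',P_x\}$ has mass at least $1-\delta$. So $q'$ is a feasible $q$ plus a nonnegative vector of mass $\delta$, which gives $q'^\top V\ge\tau_x(V)+\delta\min V$. Adding mass $\delta$ at a minimizer of $V$ to an optimal $q$ attains this value inside the ball.

(ii) The operator $\mathcal T_0$ is monotone, and $\mathcal T_0(f+b)=\mathcal T_0f+\beta b$ by (4). It is therefore a $\beta$-contraction in $\ell_\infty$. Since $\mathcal T_00=R$, its fixed point satisfies $\|U\|_\infty\le1+\beta\|U\|_\infty$, so $\|U\|_\infty\le h$.

Put $b_U=\gamma\delta H\min V^U$. Part (i) gives
$$\mathcal T(U+b_U)=U+\gamma b_U+\gamma\delta\min V^U=U+b_U.$$
Thus $Q^{\rm rob}=U+b_U$, and $|b_U|\le H$ because $\delta h\le1$. Finally, Lift is Lipschitz in $\ell_\infty$ with constant $1+\gamma\delta H=H/h$. ∎

## B.2 COMPARISON WITH THE CLOSURE ERRORS

Some $f\in\mathrm{Clip}_H(\mathcal W)$ is within $\epsilon_Q$ of $Q^{\rm rob}$. The gap is 2-Lipschitz in $V$, so $\epsilon_\lambda\le\epsilon^{\rm dual}_{\rm approx}+2\epsilon_Q$.

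Next let $f_0=0$ and $f_{t+1}=\mathrm{Clip}_H(\Pi\mathcal Tf_t)$. Contraction of $\mathcal T$ gives $\limsup_t\|f_t-Q^{\rm rob}\|_\infty\le H\epsilon_{\rm approx}$. If $\|Q^{\rm rob}\|_\infty+H\epsilon_{\rm approx}<H$, then eventually $\|f_t\|_\infty<H$. Clipping is then inactive and $f_t\in\mathcal W$, so $\epsilon_Q\le H\epsilon_{\rm approx}$.

## B.3 ASSUMPTION 2 CANNOT BE DROPPED

Take one action and two states $\mathsf o,\mathsf z$, with rewards $0$ and $-1$. Let $P_{\mathsf o}(\mathsf z)=\zeta\in(0,1-\delta]$ and $P_{\mathsf z}(\mathsf z)=q\in[0,1-\delta]$. Substitution in the Bellman equation gives
$$Q^{\rm rob}=\frac{-(\varrho,1)}{1-\gamma(q+\delta)-\gamma\varrho(1-q-\delta)},\qquad\varrho=\frac{\gamma(\delta+\zeta)}{1-\gamma+\gamma(\delta+\zeta)}.$$
The single feature $\phi=(\varrho,1)$ has $\epsilon_Q=0$ for every $q$, and $\Sigma\ge(\gamma\delta h)^2$. A constant dual feature with $B_\nu=H$ has $\epsilon_\lambda=0$. Also $t_{\rm mix}\le C/\delta$.

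Fix $N$, start at $\mathsf o$, and let $\zeta\to0$. The data for $q=0$ and $q=1-\delta$ become indistinguishable. The two robust values stay apart, because $\varrho\to\gamma\delta h<1$. So no estimator can satisfy Theorem 1 on this family.

# C ANALYSIS OF ALGORITHM 1 AND THE PROOF OF THEOREM 1

## C.1 THE STOPPING GAME: PROOF OF LEMMA 2

Let $J_t(x)=\mathbb E[G^{(t)}\mid x_t=x]$, so that $J_0=J$ and $J_L=h$. The indicator $I_t$ depends only on $(x_t,s_{t+1})$. By the Markov property,
$$J_t(x)=R(x)-\gamma\delta\lambda(x)+\gamma\,\mathbb E_{S'\sim P_x}\big[I_t\lambda(x)+(1-I_t)V^{J_{t+1}}(S')\big].\tag{5}$$

(i) We prove $J_t\le U+c_t+a$ by backward induction. It holds at $t=L$ because $c_L=2h$. For the induction step, put $y=V^U(S')+c_{t+1}$.

- If $I_t=1$, then $\lambda(x)<V^g(S')+c_{t+1}\le y+a$.
- If $I_t=0$, then $y\le V^g(S')+c_{t+1}\le\lambda(x)$, while $V^{J_{t+1}}(S')\le y+a$.

In both cases the bracket in (5) is at most $\min\{\lambda(x),y\}+a$. Therefore
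$$J_t(x)\le R(x)+\gamma F_x(\lambda(x);V^U+c_{t+1})+a\le U(x)+\beta c_{t+1}+a=U(x)+c_t+a.$$

(ii) We prove $J_t\ge U-b$, which holds at $t=L$. By induction, the bracket in (5) is at least $\min\{\lambda(x),V^U(S')-b\}$. Hence
$$J_t(x)\ge R(x)+\gamma F_x(\lambda(x);V^U-b)\ge U(x)-\beta b-b/h=U(x)-b.\qquad∎$$

## C.2 EACH NET CONTAINS A GOOD STRATEGY

By (2), the error is always at most $5H$. This proves Theorem 1 when $\epsilon_\lambda>1$, so assume $\epsilon_\lambda\le1$. The condition on $N$ ensures $N\ge3$ and $M\ge N/(2L)\ge1$. Also $h\le L\le2h\iota$ and $\beta^L\le e^{-L/h}\le1/N$.

Both $\mathcal F$ and $\Lambda$ are $1/M$-nets of their parent sets. The parametrization defining $\Lambda$ is 1-Lipschitz for the norm $\|\nu\|_2+|b|+|b'|$. The volume bound for separated sets gives
$$|\mathcal F|\le(1+8hM)^{n_\theta},\qquad|\Lambda|\le\big(1+2(B_\nu+3H)M\big)^{n_\lambda+2}.$$
Hence $\log(4|\mathcal F|^3|\Lambda|/p)\le6n\iota$.

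**The minimizer.** By Assumption 2 and Lemma 1, some $f^\circ\in\mathcal W$ has $\|f^\circ-U\|_\infty=\epsilon_Q$, and $\epsilon_Q\le\|U\|_\infty\le h$. The function $f^\circ+\epsilon_Q+1/M$ lies in $\mathcal W$ and has norm at most $4h$. Its nearest point $f^*\in\mathcal F$ satisfies
$$U\le f^*\le U+2\epsilon_Q+2/M.$$

**The maximizer.** Let $\nu^*$ attain $\epsilon_\lambda$, and put $b'=h(\epsilon_\lambda+1/M)\le2h$. By the properties in Section B, the function $\mathrm{Clip}_h(\Psi\nu^*-b_U)-b'$ has gap at most $\epsilon_\lambda$ for $V^U-b'$. Its nearest point $\lambda^*\in\Lambda$ has gap at most $\epsilon_\lambda+1/M=b'/h$.

Set $a_*=2\epsilon_Q+h\epsilon_\lambda+4h/M$. By Lemma 2, for all $\lambda$ and $g$,
$$J(\cdot;\lambda,f^*)\le U+a_*,\qquad J(\cdot;\lambda^*,g)\ge U-a_*,\qquad\|f^*-U\|_\infty\le a_*.\tag{6}$$

## C.3 CONCENTRATION AND SELECTION

**Lemma 3.** *Let $r^2=392L^2\log(4|\mathcal F|^3|\Lambda|/p)/M$. With probability at least $1-p/2$,*
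$$\|\hat f-f^*\|_M\le8a_*+4r.$$

*Proof.* Every $\lambda\in\Lambda$ has $\|\lambda\|_\infty\le3h$. A return consists of at most $L$ running terms and one final payment, so
$$|G_i|\le L(1+3\delta h)+3h\le7L.$$

Fix $w,\lambda,g$ and put $\xi_i=G_i(\lambda,g)-J(Z_i;\lambda,g)$. Given the trajectory up to the start of block $i$, the variable $\xi_i$ is centered and lies in an interval of length $14L$. By Hoeffding's lemma, for every real $\eta$,
$$\exp\Big(\sum_{i\le j}\big[\eta\,w(Z_i)\xi_i-\tfrac{49}2\eta^2L^2w(Z_i)^2\big]\Big)$$
is a supermartingale in $j$.

Take $\eta=\pm1/(392L^2)$ and apply Markov's inequality. Then take a union bound over both signs, all $\lambda\in\Lambda$, all $g\in\mathcal F$, and all $w=(f-f')_+$ with $f,f'\in\mathcal F$. With probability at least $1-p/2$, all these choices satisfy
$$\Big|\frac1M\sum_iw(Z_i)\xi_i\Big|\le\frac1{16}\|w\|_M^2+r^2.$$

Work on this event. Bound $\hat J(w)$ from above by choosing $g=f^*$, and from below by choosing $\lambda=\lambda^*$. Since $w\ge0$, (6) gives
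$$|\hat J(w)-\langle w,U\rangle_M|\le a_*\langle w,1\rangle_M+\tfrac1{16}\|w\|_M^2+r^2.$$
Now let $w=f-f'$. Add the bounds for $w_+$ and for $w_-=(f'-f)_+$, and use $a_*\|w\|_M\le\frac1{16}\|w\|_M^2+4a_*^2$. This gives
$$|\hat J(w)-\langle w,U\rangle_M|\le\tfrac18\|w\|_M^2+4a_*^2+2r^2.$$

Write $\mathcal E(f)=\|f-U\|_M^2$ and $z=8a_*^2+4r^2$. Since $\|f-f'\|_M^2\le2\mathcal E(f)+2\mathcal E(f')$,
$$\big|\hat D(f,f')-\mathcal E(f)+\mathcal E(f')\big|\le\tfrac12\mathcal E(f)+\tfrac12\mathcal E(f')+z.$$
By the choice of $\hat f$,
$$\tfrac12\mathcal E(\hat f)-\tfrac32\mathcal E(f^*)-z\le\hat D(\hat f,f^*)\le\max_{f'}\hat D(f^*,f')\le\tfrac32\mathcal E(f^*)+z.$$
Thus $\mathcal E(\hat f)\le6\mathcal E(f^*)+4z\le38a_*^2+16r^2$. The triangle inequality finishes the proof. ∎

## C.4 THE EMPIRICAL COVARIANCE

**Lemma 4.** *With probability at least $1-p/2$, we have $\|f\|_D\le2\|f\|_M$ for all $f\in\mathcal W$.*

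*Proof.* Let $k_1=\big\lceil t_{\rm mix}\lceil\log_2(4N/p)\rceil/L\big\rceil$ and $K=\lfloor M/k_1\rfloor-1$. Then $k_1L\le3(h+t_{\rm mix})\iota$. For large enough $C$, the condition on $N$ gives $K\ge24\iota/\mu$ and $k_1K\ge M/2$.

Discard $Z_1,\dots,Z_{k_1}$, and split the next $k_1K$ block starts by their index modulo $k_1$. Each of the $k_1$ groups is within TV distance $Kp/(4N)$ of an i.i.d. sample. So all groups have empirical covariance at least $\Sigma/2$, except with probability
$$k_1\Big(\frac{Kp}{4N}+n_\theta e^{-\mu K/8}\Big)\le\frac p4+N^2e^{-3\iota}\le\frac p2.$$
Here we used $n_\theta\le1/\mu\le N$. Summing over the groups gives $\frac1M\sum_i\phi(Z_i)\phi(Z_i)^\top\succeq\Sigma/4$. ∎

## C.5 FINAL BOUND

On the events of Lemmas 3 and 4, inequalities (1), (2) and (6) give
$$\|\hat Q-Q^{\rm rob}\|_\infty\le\frac Hh\cdot\frac{17a_*+8r}{\sqrt\mu}.$$
Finally, $h/M\le r\le C\sqrt{L^3n\iota/N}\le Ch\iota^2\sqrt{nh/N}$. Substituting the definition of $a_*$ proves Theorem 1. ∎

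# D THE LOWER BOUND: PROOF OF THEOREM 2

It suffices to prove the bound for each of the three terms separately.

## D.1 A FAMILY OF INSTANCES

Set
$$m=n-6,\qquad h'=\frac1{1-\gamma(1-2\delta)},\qquad v=\frac h4,\qquad\Gamma=\frac1{40\sqrt\mu},\qquad\zeta=\frac\delta{100N}.$$
With $n_0\ge160$, the hypotheses imply
$$\Gamma\ge2,\qquad v\ge1,\qquad\tfrac12\le\delta h\le1,\qquad\tfrac h2\le h'\le h,\qquad\tfrac14\le\gamma\delta h'\le\tfrac12.$$

There is one action. The states are $\mathsf o,\mathsf g,\mathsf b,\mathsf z$, the *probes* $\mathsf p_1,\dots,\mathsf p_m$, and a *pool* of $100N^2$ states $\mathsf a_i$. A move to "pool" or "probes" selects a member uniformly. The chain starts at $\mathsf o$.

| State | Reward | Transition probabilities |
|---|---|---|
| $\mathsf o$ | $1$ | itself: $1-\delta$; pool: $\delta-\zeta$; $\mathsf z$: $\zeta$ |
| $\mathsf g$ | $1/4$ | itself: $1-\delta$; $\mathsf o$: $\delta$ |
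| $\mathsf b$ | $0$ | itself: $1-\delta$; $\mathsf o$: $\delta$ |
| $\mathsf p_j$ | $-\gamma\delta v/2$ | itself: $1-2\delta$; $\mathsf o$: $\delta$; $\mathsf g$: $\delta(1+u_j)/2$; $\mathsf b$: $\delta(1-u_j)/2$ |
| $\mathsf a_i$ | $-1/8$ | pool: $1-2\delta+y_i$; probes: $\delta/2$; $\mathsf g$: $q_i$; $\mathsf b$: $3\delta/2-q_i-y_i$ |
| $\mathsf z$ | $-1$ | itself: $q_{\mathsf z}$; $\mathsf b$: $1-q_{\mathsf z}$ |

We use two types of parameters. Each type defines a number $\Delta$, and we put $U_{\mathsf a}=-h'/8+\Delta$.

**Type A.** Take $q_i=y_i=0$ and $u\in[-\frac12,\frac12]^m$. Define
$$\Delta=-\frac{(\gamma\delta h')^2v}4\cdot\frac1m\sum_j(u_j)_-.\tag{7}$$

**Type B.** Take $u=0$, a number $y\in[0,\delta/4]$ and signs $\chi_i\in\{\pm1\}$. Define
$$\Delta=\frac{\gamma yh'^2}{8(1+\gamma yh')}\in\Big[\frac{yh^2}{42},\frac{yh^2}8\Big],\qquad\text{so that}\quad U_{\mathsf a}=\frac{-1}{8(1/h'+\gamma y)}.\tag{8}$$
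Put $y'=2y|U_{\mathsf a}|/v\le y$, and set $y_i=y\chi_i$ and $q_i=\delta+y'\chi_i$.

In both types $-v\le U_{\mathsf a}<0$. A last parameter $\omega$ must satisfy $\Gamma|\Delta+\omega|\le v$. Choose $q_{\mathsf z}\in[0,1-\delta]$ so that
$$U_{\mathsf z}:=\frac{-1}{1-\gamma q_{\mathsf z}}=-2v+\Gamma(\Delta+\omega).$$
This is possible because the right side lies in $[-3v,-v]\subset[-h,-1]$.

**Values.** We claim that the fixed point of $\mathcal T_0$ is
$$U(\mathsf g)=v,\quad U(\mathsf b)=0,\quad U(\mathsf p_j)=\tfrac12\gamma\delta h'vu_j,\quad U(\mathsf a_i)=U_{\mathsf a},\quad U(\mathsf z)=U_{\mathsf z},$$
$$U(\mathsf o)=h'\big(1+\gamma(\delta-\zeta)U_{\mathsf a}+\gamma\zeta U_{\mathsf z}\big)\ge h'/2\ge v.$$
Among these values, $\mathsf o$ has the largest and $\mathsf z$ the smallest. We check the fixed-point equation by discarding the top $\delta$ of mass, as in Lemma 1.

- At $\mathsf o,\mathsf g,\mathsf b,\mathsf p_j$, the discarded mass lies on $\mathsf o$. At $\mathsf z$ it lies on $\mathsf b$. The equations at these states follow by substitution.
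- At a pool state of type A, $\lambda=0$ is optimal. Hence $\tau=(1-2\delta)U_{\mathsf a}+\frac\delta{2m}\sum_j\min\{U(\mathsf p_j),0\}$, which agrees with (7).
- At a pool state of type B with $\chi_i=-1$, $\lambda=0$ is optimal and $\tau=(1-2\delta-y)U_{\mathsf a}$, which agrees with (8).
- At a pool state of type B with $\chi_i=1$, the discarded mass lies on $\mathsf g$. Hence $\tau=y'v+(1-2\delta+y)U_{\mathsf a}=(1-2\delta-y)U_{\mathsf a}$ again. Here $\lambda=0$ has gap $y'v\le yv$.

This proves the claim. By Lemma 1,
$$Q^{\rm rob}(\mathsf b)=\gamma\delta H\big(-2v+\Gamma(\Delta+\omega)\big).\tag{9}$$

**Dual features.** Use the indicator of $\{\mathsf o,\mathsf g,\mathsf b,\mathsf p_1,\dots,\mathsf p_m\}$ and the indicator of its complement. The vector $\nu=(Q^{\rm rob}(\mathsf o),Q^{\rm rob}(\mathsf b))$ has norm at most $2H$. By the checks above, it gives $\epsilon_\lambda=0$ in type A and $\epsilon_\lambda\le yv$ in type B.

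**Value features.** In $\mathbb R^{m+4}$, give the probes $m$ distinct coordinate vectors. Give $\mathsf o,\mathsf g,\mathsf b$ and the pool the remaining four, scaled by $1/(3\Gamma)$. All pool states share one feature $\phi(\mathsf a)$. With $\rho=h'/(8v)\in[\frac14,\frac12]$, put
$$\phi(\mathsf z)=\Gamma\phi(\mathsf a)+(\Gamma\rho-2)\phi(\mathsf g)+(3-\Gamma-\Gamma\rho)\phi(\mathsf b).$$
The three coefficients have magnitudes at most $\Gamma$, $\Gamma$ and $3\Gamma/2$, so $\|\phi(\mathsf z)\|_2\le1$. They sum to one, so Assumption 2 holds.

Consider the member of $\mathcal W$ that equals $U_{\mathsf a}+\omega$ on the pool and agrees with $U$ at $\mathsf o,\mathsf g,\mathsf b$ and the probes. Its value at $\mathsf z$ is $U_{\mathsf z}$. Hence $\epsilon_Q\le|\omega|$. Rewards and features are the same throughout the family.

**Mixing and covariance.** The chain is irreducible and aperiodic. From $\mathsf g$, $\mathsf b$ and the probes, it either stays in that set or moves to $\mathsf o$, the latter with probability $\delta$. From the pool or $\mathsf z$, it enters that set with probability at least $\delta$ per step. So the expected time to hit $\mathsf o$ is at most $2/\delta$ from any state.

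At time $k_0=\lceil4/\delta\rceil$, the chain is therefore at $\mathsf o$ with probability at least $\frac12(1-\delta)^{k_0}\ge c$. Doeblin's argument gives $t_{\rm mix}\le Ch$.

The mean return time to $\mathsf o$ is at most $1+\delta\cdot2/\delta=3$, so $d^\pi(\mathsf o)\ge1/3$. The pool is left with probability at most $3\delta$ per step. Balancing inflow and outflow gives, in turn,
$$d^\pi(\text{pool})\ge\frac1{10},\qquad d^\pi(\mathsf p_j)\ge\frac1{40m},\qquad d^\pi(\mathsf g),\,d^\pi(\mathsf b)\ge\frac1{160}.$$
Thus $\Sigma\succeq\min\{1/(40m),1/(1440\Gamma^2)\}I\succeq\mu I$.

## D.2 REDUCTION TO TESTING

Suppose two priors on the family give data laws within TV distance $0.1$. Suppose also that, outside events of prior probability $0.01$ each, the values of $\Delta+\omega$ under one prior exceed those under the other by at least $D$. Then on some instance the estimator has error at least
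$$H\Gamma D/(6h)\tag{10}$$
with probability at least $1/4$.

Indeed, by (9) and $\gamma\delta\ge1/(3h)$, the two ranges of $Q^{\rm rob}(\mathsf b)$ are separated by at least twice (10). If the claim failed, thresholding $\hat Q(\mathsf b)$ would give a test whose two error probabilities sum to at most $0.52$. The TV bound forces that sum to be at least $0.9$.

The state $\mathsf z$ is visited with probability at most $N\zeta\le0.01$. When comparing data laws we may therefore set $q_{\mathsf z}=0$ in both, at a total cost of $0.02$. We do so below.

## D.3 THE APPROXIMATION TERMS

**Value error.** Use type A with $u=0$, and compare $\omega=0$ with $\omega=\min\{\epsilon_1,v/\Gamma\}$. The two chains differ only at $\mathsf z$. Then (10) is at least $c\min\{H\epsilon_1/(h\sqrt\mu),H\}$.

**Dual error.** Use type B with $\omega=0$ and independent uniform signs. Compare $y=0$ with $y=\min\{4\epsilon_2/h,\delta/(2\Gamma)\}$. This choice is admissible: $y\le\delta/4$, $\epsilon_\lambda\le yv\le\epsilon_2$ and $\Gamma\Delta\le\delta h^2/16\le v$.

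Consider a path on which no pool state repeats. Each sign appears in at most one factor of the path's probability, and that factor is affine in the sign. Averaging over the signs gives exactly the probability of the path under $y=0$.

Under $y=0$, a pool state repeats with probability at most $N^2/(100N^2)=0.01$. So the data laws are within $0.03$. By (8), the bound (10) is at least $c\min\{H\epsilon_2/\sqrt\mu,H\}$.

## D.4 THE STATISTICAL TERM

We use Lemma 1 of Cai & Low (2011), together with Bernstein's theorem that the best degree-$k$ uniform approximation error of $|t|$ on $[-1,1]$ is of order $1/k$. These give the following statement.

> There is $c_0>0$ such that, for every even $k\ge2$, two symmetric laws $\varpi_0,\varpi_1$ on $[-1,1]$ have equal moments up to order $k$, while their first absolute moments differ by at least $2c_0/k$.

Let $k$ be the least even integer with $k\ge2\log_2(100m)$. Put
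$$\bar N=200\delta N+400,\qquad\alpha=\min\Big\{\frac1\Gamma,\sqrt{\frac{km}{8\bar N}}\Big\}.$$
Use type A with $\omega=0$, and draw the $u_j/\alpha$ independently from $\varpi_0$ or from $\varpi_1$. These parameters are admissible, since $\alpha\le1/2$ and $\Gamma|\Delta|\le\Gamma v\alpha/16\le v$.

**Separation.** By symmetry, the two means of $\frac1m\sum_j(u_j)_-$ differ by at least $c_0\alpha/k$. Each variance is at most $\alpha^2/m$. By Chebyshev's inequality, a deviation above $c_0\alpha/(4k)$ has probability at most $16k^2/(c_0^2m)$, which is at most $0.01$ when $n_0$ is large. By (7), we may take $D=c_0v\alpha/(128k)$.

**Indistinguishability.** Consider independent pairs $(j,Y)$, where $j$ is uniform and $Y\in\{\pm1\}$ has conditional mean $u_j$. The trajectory can be simulated from such pairs without knowing $u$. Each entry into the probes consumes one pair. The index $j$ selects the probe, and $Y$ chooses between $\mathsf g$ and $\mathsf b$ if the probe is left for one of them.

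The number of entries has mean at most $\delta N$, so it exceeds $\bar N/2$ with probability at most $0.01$. A Poisson variable of mean $\bar N$ falls below $\bar N/2$ with probability at most $4/\bar N\le0.01$. At a further cost of $0.02$ per prior, we may thus replace the data by a Poisson($\bar N$) number of pairs.

The counts $N_{j,\pm}$ of these pairs are sufficient statistics. Given $u$, they are independent Poisson variables with means $\bar m(1\pm u_j)/2$, where $\bar m=\bar N/m$. For one coordinate, the likelihood ratio against $u=0$ is $\ell_u=(1+u)^{N_+}(1-u)^{N_-}$. The Poisson generating function gives $\mathbb E_0[\ell_u\ell_{u'}]=e^{\bar muu'}$.

Let $\bar\ell_0,\bar\ell_1$ be the averages of $\ell_u$ under the two priors. Expanding the exponential, and using $\bar m\alpha^2\le k/8$ and $i!\ge(i/e)^i$,
$$\mathbb E_0(\bar\ell_0-\bar\ell_1)^2=\sum_{i>k}\frac{(\bar m\alpha^2)^i}{i!}\Big(\int t^i\,d(\varpi_0-\varpi_1)\Big)^2\le4\sum_{i>k}(e/8)^i\le4\cdot2^{-k}.$$
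Each coordinate therefore contributes at most $2^{-k/2}$ to the TV distance, and $m2^{-k/2}\le0.01$. In total, the data laws are within $0.07$.

**Final bound.** The quantity (10) is at least
$$\frac{cH}k\min\Big\{1,\ \Gamma\sqrt{\frac{km}{8\bar N}}\Big\}.$$
If $\delta N<1$, then $\bar N\le600$ and the minimum is at least a universal constant. Otherwise $\bar N\le600N/h$. In both cases the bound is at least
$$c\min\Big\{\frac H{\log n},\ \frac H{\sqrt\mu}\sqrt{\frac{nh}{N\log n}}\Big\}.\qquad∎$$

# E POLYNOMIAL-TIME ROBUST TD LEARNING

The target network and the dual ascent below follow Mandal et al. (2025). We replace their slow time-scale by least squares and add the trimmed mode. Each mode has a scale $b$ and a sample objective $\hat F(\lambda;V,s')$.

| Mode | $b$ | $\hat F(\lambda;V,s')$ |
|---|---|---|
| Standard, TV | $H$ | $\min\{V(s'),\lambda\}-\delta\lambda+\delta\min V$ |
| Standard, Wasserstein-$\ell$ | $H$ | $\min_s\{V(s)+\lambda\,\mathrm{dist}(s',s)^\ell\}-\lambda\delta^\ell$ |
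| Trimmed, TV | $h$ | $\min\{V(s'),\lambda\}-\delta\lambda$ |

In the Wasserstein case, the metric is bounded by one, and $\sigma_x$, $\mathcal T$, $Q^{\rm rob}$ and the gaps refer to the Wasserstein-$\ell$ ball of radius $\delta$. There $\sigma_x(V)=\max_{\lambda\ge0}\mathbb E_{P_x}\hat F$ (Gao & Kleywegt, 2023). This duality needs $\lambda\ge0$, so we intersect $\mathcal M_\nu$ with $\{\nu:\Psi\nu\ge0\}$, both in the algorithm and in $\epsilon^{\rm dual}_{\rm approx}$.

In every mode, $\hat F$ is concave and 1-Lipschitz in $\lambda$.

---

**Algorithm 2** Robust TD with least-squares updates

Put $B=bB_\nu/H$ and $f_0=0$. Keep only the transitions at positive multiples of $1+t_{\rm mix}\lceil\log_2(TK^2)\rceil$. For $t=0,\dots,T-1$:

1. Take the next $K$ kept transitions $(x_k,s_k')$, and set $\nu_1=0$.
2. For $k=1,\dots,K$, put $\lambda_k=\psi(x_k)^\top\nu_k$. With $\partial_\lambda$ denoting a supergradient, set
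$$Y_k=R(x_k)+\gamma\hat F(\lambda_k;V^{f_t},s_k'),$$
$$\nu_{k+1}=\mathrm{Proj}_{(b/H)\mathcal M_\nu}\Big(\nu_k+\tfrac B{\sqrt K}\,\partial_\lambda\hat F(\lambda_k;V^{f_t},s_k')\,\psi(x_k)\Big).$$
3. Let $g_{t+1}\in\mathcal W$ be a least-squares fit to the pairs $(x_k,Y_k)$, and set $f_{t+1}=\mathrm{Clip}_b(g_{t+1})$.

**Output** $\hat Q=f_T$ in the standard mode, and $\hat Q=\mathrm{Lift}(f_T)$ in the trimmed mode.

---

The running time is polynomial in $N$, $n$ and $|\mathcal X|$. The trimmed mode minimizes over the state space only once, in the final lift.

*Proof of Theorem 3.* The error is always at most $2H$. The kept transitions are within TV distance $1/K$ of i.i.d. stationary transitions, so we treat them as i.i.d. All $T$ empirical covariances then dominate $\Sigma/2$, except with probability $Tn_\theta e^{-\mu K/8}\le1/K$. These two exceptions cost at most $4H/K$, which is absorbed in the stated bounds.

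**Inner loop.** Condition on $f_t$. Let $y=\mathcal Tf_t$ in the standard mode and $y=\mathcal T_0f_t$ in the trimmed mode. Since $(H/b)f_t\in\mathrm{Clip}_H(\mathcal W)$, homogeneity gives a point of $(b/H)\mathcal M_\nu$ whose gap for $V^{f_t}$ is at most $(b/H)\epsilon^{\rm dual}_{\rm approx}$.

Projected online gradient ascent from zero, with unit-bounded gradients and step $B/\sqrt K$, has regret at most $B\sqrt K$ against any feasible point of norm at most $B$ (Zinkevich, 2003). Taking expectations,
$$\frac1K\sum_k\mathbb E\,\mathrm{gap}_{x_k}(\lambda_k;V^{f_t})\le\frac bH\epsilon^{\rm dual}_{\rm approx}+\frac B{\sqrt K}.$$

Put $\tilde\phi=\Sigma^{-1/2}\phi$ and
$$\eta_t=2\Big\|\frac1K\sum_k\tilde\phi(x_k)\big(Y_k-\Pi y(x_k)\big)\Big\|_2.$$
On the covariance event, the normal equations give $\|g_{t+1}-\Pi y\|_D\le\eta_t$.

The vectors $\tilde\phi(x_k)\big(Y_k+\gamma\,\mathrm{gap}_{x_k}(\lambda_k;V^{f_t})-\Pi y(x_k)\big)$ are martingale differences, because their conditional mean is $\mathbb E_{d^\pi}[\tilde\phi\,(y-\Pi y)]=0$. Their second moments are at most $C(b+B)^2/\mu$, because $|\hat F|\le C(b+B)$ and $\|y-\Pi y\|_D\le\|y\|_D\le2b$. Since the gaps are nonnegative,
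$$\mathbb E\eta_t\le\frac C{\sqrt\mu}\cdot\frac bH\Big(\epsilon^{\rm dual}_{\rm approx}+\frac{H+B_\nu}{\sqrt K}\Big).\tag{11}$$

**Outer loop, part (a).** On the covariance event, (1) and the contraction of $\mathcal T$ give
$$\|f_{t+1}-Q^{\rm rob}\|_\infty\le\gamma\|f_t-Q^{\rm rob}\|_\infty+\epsilon_{\rm approx}+\eta_t/\sqrt\mu.$$
Unrolling this recursion and applying (11) proves (a).

**Outer loop, part (b).** The vectors $q$ in Lemma 1(i) are dominated by $P_x$, so the weighted-norm argument of Tsitsiklis & Van Roy (1997) and Tamar et al. (2014) applies. Cauchy–Schwarz gives
$$|\tau_x(V)-\tau_x(V')|^2\le(1-\delta)\,\mathbb E_{P_x}(V-V')^2.$$
By stationarity and Jensen's inequality, $\mathcal T_0$ is Lipschitz in $\|\cdot\|_D$ with constant $\kappa=\gamma\sqrt{1-\delta}\le1-1/(2h)$.

Clipping at $h$ does not increase the pointwise distance to $U$. Assumption 2 gives $\|\Pi U-U\|_D\le\epsilon_Q$. With $g_0=0$, on the covariance event,
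$$\|g_{t+1}-U\|_D\le\kappa\|g_t-U\|_D+\epsilon_Q+\eta_t.$$
Hence
$$\|g_T-U\|_D\le he^{-T/(2h)}+2h\epsilon_Q+\sum_{t<T}\kappa^{T-1-t}\eta_t.$$
Apply (1) to the difference between $g_T$ and a best uniform approximation of $U$ in $\mathcal W$. This gives
$$\|f_T-U\|_\infty\le\epsilon_Q+\frac{\|g_T-U\|_D+\epsilon_Q}{\sqrt\mu}.$$
Combining the last two bounds with (2) and (11) proves (b). ∎
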